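# Nonparametric Regression with Errors Dependent in Space and Time

Claude

*Autonomous unpublished manuscript*

(Running Title: Regression under Space–Time Dependence)

## Abstract

For random design regression with dependent Gaussian errors, Yang (2001) proved that the minimax risk over a rich bounded class is of the order of the rate for i.i.d. errors plus the risk of estimating the mean of the regression function. His theorem requires the errors to be independent of the design. We remove this requirement. The errors may be the values at the design points of any Gaussian space–time field with bounded variance.

The effect of the dependence is described by one trace class operator. Yang's formula holds with the mean replaced by the projection on the leading eigenfunctions of this operator. Its eigenvalues and the metric entropy of the class give an explicit risk bound, which under mild conditions is the best possible in these terms. No logarithmic factor is lost. Exact rates follow for long-range dependence in both space and time and for drifting error fields. The proof uses the solution of the Kadison–Singer problem to split the sample.

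*Key words and phrases.* Kadison–Singer problem, long-range dependence, metric entropy, minimax rate of convergence, space–time correlation.

## 1 Introduction

### 1.1 Problem of interest

Let $X_1,\dots,X_n$ be i.i.d. with a known distribution $P$ on $\mathcal X\subset\mathbb R^d$, and let

$$Y_i=u(X_i)+\varepsilon_i,\qquad \varepsilon_i=Z_i(X_i),\qquad 1\le i\le n. \tag{1}$$

The unknown function $u$ belongs to a class $\mathcal U$. The variable $Z_i(x)$ is the error that a measurement at time $i$ and site $x$ would have. It is a centered Gaussian field, written as

$$Z_i(x)=\sum_{k\ge1}a_{ik}(x)\xi_k .$$

Here the $\xi_k$ are i.i.d. standard normal and independent of $X=(X_1,\dots,X_n)$. The maps $a_i=(a_{ik})_k:\mathcal X\to\ell_2$ are measurable and known, and they may change with $n$. Given $X$, the errors have covariance matrix

$$\Omega(X)=\big(\langle a_i(X_i),a_j(X_j)\rangle\big)_{i,j\le n}.$$

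No stationarity, separability, mixing or continuity is assumed. Errors independent of the design correspond to constant maps $a_i$. We ask how the field and the class together determine the minimax rate for estimating $u$.

### 1.2 Some background

Under an equally spaced design, long-range dependence slows the minimax rate (Hall and Hart (1990), Wang (1996), Johnstone and Silverman (1997)). A random design behaves differently, as Efromovich (1999) showed for Hölder classes and Yang (2001) for general classes.

Yang's Theorem 1 is the closest earlier result. It says that $u$ can be estimated up to an additive constant at the i.i.d. rate $\epsilon_n^2$. The full risk is of order $\epsilon_n^2+r_n$, where $r_n$ is the minimax risk for $\int u\,dP$. Yang cautions that this separation might fail when the errors depend on the design. For such errors his manuscript bounds only a clipped prediction risk.

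Errors that depend on the design have been studied for particular estimators. Csörgő and Mielniczuk (1999) obtain limit laws for kernel estimators, and Kulik and Raimondo (2009) treat wavelet estimators when a long-memory sequence is multiplied by a scale function. Kernel smoothing under spatial correlation is reviewed by Opsomer, Wang and Yang (2001) and developed further by Liu and Kong (2025). Caron, Dedecker and Michel (2021, 2026) allow an arbitrary Gaussian covariance and bound the empirical risk of penalized least squares through traces and spectral radii. They observe that their long-memory penalty can be suboptimal under an i.i.d. design.

For general classes, Han and Wellner (2019) take the errors independent of the design, while Zhao and Yang (2023) and Prasadan and Neykov (2024) take independent observations. The results below allow both a general class and a general space–time covariance.

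### 1.3 A summary of the findings

Section 2.3 defines an operator $\Gamma$, the covariance of the part of the time-averaged error field that cannot be predicted from contrasts. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues.

1. Apart from its components along the eigenfunctions with $\mu_k>1/n$, the regression function can be estimated at the i.i.d. rate. The full minimax risk is of the order of that rate plus the risk for those components.

2. The usual equation $\epsilon^2=M(\epsilon)/n$, where $M$ is the metric entropy, becomes $\epsilon^2=\sum_{k\le M(\epsilon)}(\mu_k+1/n)$. This gives an upper rate for every bounded class. Under mild conditions on the field, it is the exact rate for the hardest classes with that entropy.

3. For a convex class, local entropy in the metric defined by $(\Gamma+I/n)^{-1}$ determines the minimax Kullback–Leibler risk.

4. The formula "i.i.d. rate plus risk for the mean" can fail by a power of $n$ under spatial correlation.

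Like Yang, we take the covariance and the design distribution as known, and we do not address computation. Section 2 contains definitions and Section 3 the results. Section 4 derives the oracle inequality behind the upper bounds. The remaining proofs are in Section 5.

## 2 Risks of interest, information and metric entropy

### 2.1 Risk for regression estimation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and also of $\ell_2$. The minimax risk is

$$R(\mathcal U;n)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u\|^2 .$$

### 2.2 Estimation up to a subspace

Let $V$ be a finite-dimensional subspace of $L_2(P)$. Let $\Pi_V$ and $\Pi_V^\perp$ be the orthogonal projections on $V$ and on its complement. Put

$$R_0(\mathcal U;V;n)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\Pi_V^\perp(\hat u-u)\|^2,\qquad r_n(V)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\Pi_V(\hat u-u)\|^2 .$$

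When $V$ consists of the constants, these are Yang's risks for the centered function and for the mean. The two projections can be estimated separately, so

$$r_n(V)\le R(\mathcal U;n)\le R_0(\mathcal U;V;n)+r_n(V). \tag{2}$$

### 2.3 The information operator

Suppose $\|a_i(x)\|\le\sigma$ for all $i$ and $x$. Define $A_i:\ell_2\to L_2(P)$ by $A_iz=\langle a_i(\cdot),z\rangle$. Its Hilbert–Schmidt norm is at most $\sigma$. For nonempty $S\subset\{1,\dots,n\}$, define the self-adjoint operator $J_S$ by

$$\langle g,J_Sg\rangle=\inf_{z\in\ell_2}\Big\{\sum_{i\in S}\|g-A_iz\|^2+\|z\|^2\Big\}. \tag{3}$$

The right side is a quadratic form in $g$, by the ridge identity

$$\inf_z\{\|y-Az\|^2+\|z\|^2\}=\langle y,(I+AA^*)^{-1}y\rangle . \tag{4}$$

Inequalities between operators refer to their quadratic forms. Keeping one index in (3), or taking $z=0$, gives

$$(1+\sigma^2)^{-1}I\le J_S\le |S|\,I. \tag{5}$$

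Write $J=J_{\{1,\dots,n\}}$ and $\|g\|_J^2=\langle g,Jg\rangle$. Let $\bar A=n^{-1}\sum_iA_i$ and $B_i=A_i-\bar A$. Since $\sum_i\|g-A_iz\|^2=n\|g-\bar Az\|^2+\sum_i\|B_iz\|^2$, identity (4) gives

$$J^{-1}=n^{-1}I+\Gamma,\qquad \Gamma=\bar A\Big(I+\sum_{i=1}^nB_i^*B_i\Big)^{-1}\bar A^* . \tag{6}$$

Thus $0\le\Gamma\le\bar A\bar A^*$, and $\bar A\bar A^*$ is the covariance operator of $\bar Z=n^{-1}\sum_iZ_i$. One may read $\Gamma$ as the conditional covariance of $\bar Z$ when each contrast $Z_i-\bar Z$ is observed in white noise.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\Gamma$, followed by zeros if there are finitely many. Let $\varphi_k$ be corresponding orthonormal eigenfunctions. All these objects depend on $n$.

### 2.4 Metric entropy

Let $M_2(\epsilon)$, assumed finite, be the logarithm of the largest size of a subset of $\mathcal U$ whose pairwise distances exceed $\epsilon$. Fix a nonincreasing function $M:(0,1]\to[1,\infty)$ of the same order as $1+M_2$. Following Yang and Barron (1999), call $\mathcal U$ *rich* if

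$$\liminf_{\epsilon\to0}M(\tau\epsilon)/M(\epsilon)>1\quad\text{for some }0<\tau<1 .$$

## 3 Main results

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if this holds in both directions. Unnamed constants may change from line to line.

### 3.1 Regression estimation

The constants in the following assumptions do not depend on $n$.

**Assumption A1:** $\sup_{u\in\mathcal U}\|u\|_\infty\le L$.

**Assumption A2:** $\mathcal U$ is rich.

**Assumption A3:** $\operatorname{Var}Z_i(x)\le\sigma^2$ for all $i$ and $x$. We take $\sigma\ge1$.

**Assumption A4:** $\Omega(X)\ge\Omega_0$ almost surely, for a nonrandom positive definite matrix $\Omega_0$ with $\operatorname{Tr}(\Omega_0^{-1})\lesssim n$.

**Assumption A5:** $\Omega(X)\ge\sigma_0^2I$ almost surely, with $\sigma_0>0$.

Assumption A4 extends Yang's trace condition. Assumption A5 implies A4, and it holds if the errors have a white noise component. Neither is used for upper bounds.

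Choose $\epsilon_n$ with $M(\epsilon_n)\asymp n\epsilon_n^2$. For a rich class, $\epsilon_n^2$ is the minimax rate under i.i.d. errors. Let $V_n$ be finite-dimensional subspaces such that, for a fixed constant $C$,

$$\langle f,\Gamma f\rangle\le C\|f\|^2/n\quad\text{for all } f\perp V_n. \tag{7}$$

One can always take $V_n=\operatorname{span}\{\varphi_k:\mu_k>1/n\}$.

**Theorem 1:** *Assume A1–A4, and let $V_n$ satisfy (7).*

1. *We have $R_0(\mathcal U;V_n;n)\lesssim\epsilon_n^2$. If $\dim V_n=o(n\epsilon_n^2)$, then*
$$R_0(\mathcal U;V_n;n)\asymp\epsilon_n^2 .$$

2. *Whatever the dimension of $V_n$,*
$$R(\mathcal U;n)\asymp\epsilon_n^2+r_n(V_n).$$

**Remarks:** 1. If the $a_i$ are constant, the range of $\Gamma$ lies in the constants, which may then be taken as $V_n$. This gives both conclusions of Yang's Theorem 1.

2. The upper bounds use normality only through $E\exp(\sum_kc_k\xi_k)\le\exp(\sum_kc_k^2/2)$. They hold for any sequence $(\xi_k)$ with this property that is independent of $X$.

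As in Yang's theorem, $r_n$ is itself a minimax risk. For an explicit bound, put

$$\delta_n^2=\inf_{0<\epsilon\le1}\Big\{\epsilon^2+\sum_{k\le M(\epsilon)}\Big(\mu_k+\frac1n\Big)\Big\}. \tag{8}$$

**Theorem 2:**

1. *Under A1 and A3, $R(\mathcal U;n)\lesssim\delta_n^2$.*

2. *Assume also A2, A5 and $\sup_x\operatorname{Var}\bar Z(x)\lesssim1/\log n$. Then finitely many functions can be added to $\mathcal U$ to form classes $\mathcal U_n$ that are bounded by $L$, have entropy of order $M$ uniformly in $n$, and satisfy*
$$R(\mathcal U_n;n)\asymp\delta_n^2 .$$

**Remarks:** 1. Part 2 holds for each sequence of fields satisfying its conditions. For none of them can a bound that uses only the entropy order and the sup-norm bound of the class improve on (8). A particular class may have a faster rate.

2. Part 1 gives $R(\mathcal U;n)\lesssim\epsilon_n^2+\operatorname{Tr}\Gamma$. It also shows that the i.i.d. rate is attainable whenever $\sum_{k\le M(\epsilon_n)}\mu_k\lesssim\epsilon_n^2$.

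The next lemma explains why $J$ is the relevant operator. Let $P_u$ be the law of the data and $D$ the Kullback–Leibler divergence.

**Lemma 1:** *Under A3 and A5, for all $u,v\in L_2(P)$,*

$$\sigma^{-2}\|u-v\|_J^2\le 2D(P_u\|P_v)\le(1+\sigma_0^{-2})\|u-v\|_J^2 .$$

In this metric the rate has no implicit term, and convexity can replace richness. Let $H(t)$ be the logarithm of the largest size of a subset of $\mathcal U$ that has pairwise $J$-distances greater than $t$ and lies in a $J$-ball of radius $2t$ centered in $\mathcal U$. Put $t_n=\inf\{t\ge1:H(t)\le t^2\}$.

**Theorem 3:** *If $\mathcal U$ is convex and A1, A3 and A5 hold, then*

$$1+\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u\|_J^2\asymp t_n^2,$$

*with constants depending only on $L$, $\sigma$ and $\sigma_0$.*

For independent observations, such local entropy equations go back to Le Cam (1973) and Birgé (1983); see also Prasadan and Neykov (2024).

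### 3.2 Rates under long-range dependence

Let $P$ be uniform on $[0,1]^d$ and let

$$Z_i(x)=\sigma_0W_i+\zeta(i,b_nx),\qquad b_n\ge1 .$$

The $W_i$ are i.i.d. standard normal. The independent field $\zeta$ is stationary and Gaussian on $\mathbb Z\times\mathbb R^d$, with covariance $\rho_T(i-j)\rho_S(x-y)$. The number $b_n$ measures the size of the sampling region against the scale of spatial correlation.

In time, assume that $\rho_T$ has a spectral density of order $|\lambda|^{\gamma-1}$ on $[-\pi,\pi]$, where $0<\gamma<1$. We also allow $\rho_T\equiv1$, and then set $\gamma=0$. In space, assume that $\rho_S$ has a spectral density with

$$c|\omega|^{\beta-d}(1+|\omega|)^{-s}\le f_S(\omega)\le C|\omega|^{\beta-d},\qquad 0<\beta\le d,$$

for some positive $c$, $C$ and $s$. The spatial dependence is long-range if $\beta<d$. Matérn covariances have $\beta=d$.

Let $\mathcal U$ satisfy A1 with $M(\epsilon)=\epsilon^{-d/\alpha}$. Suppose there are a function $u_*$ and a nonzero $\psi\in C_c^\infty((0,1)^d)$ such that, for all integers $k\ge1$ and all $|\theta_j|\le1$,

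$$u_*+k^{-\alpha}\sum_{j\in\{0,\dots,k-1\}^d}\theta_j\psi(k\,\cdot-j)\in\mathcal U. \tag{9}$$

Hölder balls of smoothness $\alpha$ satisfy these conditions. So does the class of nondecreasing functions from $[0,1]$ to $[0,1]$, with $d=\alpha=1$.

**Corollary 1:** *In this setting,*

$$R(\mathcal U;n)\asymp n^{-2\alpha/(2\alpha+d)}+\min\Big\{n^{-\gamma},\ \big(n^{\gamma}b_n^{\beta}\big)^{-2\alpha/(2\alpha+\beta)}\Big\}.$$

For bounded $b_n$ this is Yang's rate. For large $b_n$, smoothness and dependence enter the same exponent.

The sample mean estimates $\int u\,dP$ with risk $O(n^{-1}+n^{-\gamma}b_n^{-\beta})$. Take $d=\alpha=1$, $\gamma=0$, $\beta=1/2$ and $b_n=n$. The i.i.d. rate plus the risk for the mean is then $O(n^{-1/2})$, whereas $R(\mathcal U;n)\asymp n^{-2/5}$. So the constants cannot in general serve as $V_n$.

### 3.3 Examples of dependence

1. *Dependence in time only.* Here $\Omega$ is nonrandom, $\mu_2=0$, and $\mu_1+1/n=(\mathbf 1'(I+\Omega)^{-1}\mathbf 1)^{-1}$. Under A1, A3 and A5, Theorem 2 gives
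$$R(\mathcal U;n)\lesssim\epsilon_n^2+(\mathbf 1'\Omega^{-1}\mathbf 1)^{-1}.$$
For a rich class containing an interval of constants, this matches Yang's lower bounds. The sample mean need not be rate-efficient, as it is assumed to be in his Theorem 2.

2. *Factor structure.* Let $Z_i(x)=\sum_{l\le q}h_l(x)\eta_{il}$, where the $\eta_{il}$ have any centered joint normal law. One may take $V_n=\operatorname{span}\{h_1,\dots,h_q\}$.

3. *Additive spatial and serial errors.* Let $Z_i(x)=\zeta(x)+\eta_i$ with independent terms. This includes the covariance (12) that Yang's manuscript considers for prediction. By (6), $\Gamma$ is the covariance operator of $\zeta$ plus an operator of rank at most one, as in Case 1.

4. *A drifting field.* Let $P$ be uniform on $[0,1]$ and $Z_i(x)=W_i+\zeta(x-c_ni/n)$, where $0<c_n\le1$ and
$$\zeta(x)=\sum_{k\ge1}\sqrt{2f_k}\,(\xi_k\cos2\pi kx+\xi_k'\sin2\pi kx).$$
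The $W_i,\xi_k,\xi_k'$ are independent standard normal. The fixed coefficients satisfy $0\le f_k\le Ck^{-2}$ and $f_1>0$.

**Corollary 2:** *In Case 4, let $\mathcal U$ satisfy A1 and A2 and contain a nondegenerate segment parallel to $\cos2\pi x$. Then*

$$R(\mathcal U;n)\asymp\epsilon_n^2+\min\{1,(nc_n^2)^{-1}\}.$$

A total drift of order $(n\epsilon_n^2)^{-1/2}$, which tends to zero, therefore restores the i.i.d. rate. Yet $E\|\bar Z\|^2$ then stays bounded away from zero. Using the covariance of $\bar Z$ in place of $\Gamma$ would not even give consistency.

## 4 A key proposition and its derivation

### 4.1 An oracle inequality

Let $F$ be a self-adjoint operator with $0\le F\le J$. Write $[f,g]=\langle f,Fg\rangle$ and $\|g\|_F^2=[g,g]$. Let $\mathcal N\subset L_2(P)$ be finite and nonempty, and let $m\ge1$ satisfy

$$\#\{v'\in\mathcal N:\|v'-v\|_F^2\le xm\}\le(ex)^m\quad\text{for all }v\in\mathcal N,\ x\ge1. \tag{10}$$

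The choice $m=1+\log|\mathcal N|$ always works.

**Proposition 1:** *Under A3 there is an estimator $\hat u$ with values in $\mathcal N$ such that, whenever $\|u\|_\infty\le L$,*

$$E\|\hat u-u\|_F^2\le C\Big(\min_{v\in\mathcal N}\|v-u\|_F^2+m\Big).$$

*The constant $C$ depends only on $L$ and $\sigma$.*

### 4.2 Proof of Proposition 1

We compare candidates by linear statistics, in the tradition of the test-based estimators of Le Cam and Birgé. The difficulty is that the conditional variances of these statistics are random. Their expectations are controlled by $J^{-1}$, but this gives no useful bound on their maximum over $\mathcal N$.

We therefore arrange that the error involves only one such variance, the one in the direction of the error of a pilot estimator. That direction is independent of a fresh part of the design. Repeated correction with fresh samples is familiar from the golfing scheme of Gross (2011). Repeated halving by the Kadison–Singer theorem was used in sampling theory by Nitzan, Olevskii and Ulanovskii (2016).

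**Step 1: splitting the sample.** Let $K=40000\sigma^2$. By Lemma 3 in Section 5.1, every index set $S$ with $|S|\ge2$ splits into two nonempty sets $S'$ and $S''$ with $J_S\le KJ_{S'}$ and $J_S\le KJ_{S''}$.

Split $\{1,\dots,n\}$ and call one part $S_1$. Split the other part and call one piece $S_2$. Continue until a single index remains. This gives disjoint nonrandom sets $S_1,\dots,S_r$ with

$$J\le K^jJ_{S_j}\quad(1\le j\le r),\qquad J\le K^rI. \tag{11}$$

The last inequality uses (5) for the remaining index.

**Step 2: linear statistics.** Fix $j$, and put $S=S_j$ and $C_0=\sigma^2+6L^2$. Since $F\le K^jJ_S$, we have $FJ_S^{-1}F\le K^jF$. Apply Lemma 2 in Section 5.1 with $f=Fg$. It gives a statistic $T(g)$, linear in $g$, and a function $s^2(g)=s^2(-g)\ge0$ of $(X_i)_{i\in S}$ alone. Both use only the observations in $S$, and

$$Es^2(g)\le C_0K^j\|g\|_F^2,\qquad E\exp\Big\{\lambda\big(T(g)-[g,u]\big)-\frac{\lambda^2}{2}s^2(g)\Big\}\le1 \tag{12}$$

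for every real $\lambda$.

Set $\eta=1/(52K)$ and $\lambda=\eta/(C_0K^j)$. Let $v^*$ minimize $\|v-u\|_F$ over $\mathcal N$, and put $b=\|v^*-u\|_F^2$. Define

$$\Xi=\max_{v,v'\in\mathcal N}\Big\{T(v-v')-[v-v',u]-\frac\lambda2s^2(v-v')-\eta\|v-v^*\|_F^2-\eta\|v'-v^*\|_F^2\Big\}.$$

For $0<a\le1$, group the points of $\mathcal N$ according to $(k-1)m\le a\|v-v^*\|_F^2<km$. By (10),

$$\sum_{v\in\mathcal N}e^{-a\|v-v^*\|_F^2}\le(e/a)^m\sum_{k\ge1}(ke^{1-k})^m\le3(e/a)^m .$$

Take $a=\lambda\eta$. By Jensen's inequality and (12),

$$E\Xi\le\frac1\lambda\log Ee^{\lambda\Xi}\le\frac2\lambda\log\sum_{v\in\mathcal N}e^{-\lambda\eta\|v-v^*\|_F^2}\le CjK^jm. \tag{13}$$

**Step 3: improving a pilot.** Let $w$ be an $\mathcal N$-valued estimator based on the observations outside $S$. Define

$$p(g)=\frac\lambda2s^2(g)+3\eta\|g\|_F^2,\qquad \Phi(h)=\max_{v\in\mathcal N}\big\{T(v-w)-[v-w,h]-p(v-w)\big\}.$$

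Let $\hat w$ minimize $\|h-w\|_F^2+2\Phi(h)$ over $h\in\mathcal N$, with ties broken in a fixed order. This rule does not involve $u$.

For $v\in\mathcal N$ and $g=v-w$, use the pairs $(v,w)$ and $(w,v)$ in the definition of $\Xi$. We also have

$$\|v-v^*\|_F^2\le2\|g\|_F^2+2\|w-v^*\|_F^2,\qquad |[g,u-v^*]|\le\eta\|g\|_F^2+\frac b{4\eta}.$$

Hence, simultaneously for all such $g$,

$$|T(g)-[g,v^*]|\le p(g)+\Delta,\qquad \Delta=\Xi+3\eta\|w-v^*\|_F^2+\frac{b}{4\eta}. \tag{14}$$

In particular $\Phi(v^*)\le\Delta$. Put $g^*=v^*-w$. Taking $v=v^*$ in the maximum defining $\Phi(\hat w)$, and using (14), gives

$$\Phi(\hat w)\ge-[g^*,\hat w-v^*]-2p(g^*)-\Delta .$$

By the choice of $\hat w$,

$$\|\hat w-v^*\|_F^2+2[g^*,\hat w-v^*]+\|g^*\|_F^2+2\Phi(\hat w)\le\|g^*\|_F^2+2\Delta .$$

The cross terms cancel, leaving

$$\|\hat w-v^*\|_F^2\le4p(g^*)+4\Delta .$$

The pilot may be correlated with the errors in $S$. However, it is a function of the field and of $(X_i)_{i\notin S}$, so it is independent of $(X_i)_{i\in S}$. The first inequality in (12) therefore applies conditionally on $g^*$, and gives $Ep(g^*)\le\frac72\eta E\|g^*\|_F^2$. Together with (13),

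$$E\|\hat w-v^*\|_F^2\le26\eta\,E\|w-v^*\|_F^2+C(jK^jm+b). \tag{15}$$

**Step 4: iteration.** Let $w_{r+1}$ minimize $\|v\|_F$ over $\mathcal N$. For $j=r,\dots,1$, obtain $w_j$ from the pilot $w_{j+1}$ by Step 3 with the set $S_j$. Put $D_j=E\|w_j-v^*\|_F^2$. By (11),

$$D_{r+1}\le4\|v^*\|_F^2\le8K^rL^2+8b .$$

Since $26\eta=1/(2K)$, inequality (15) gives

$$D_1\le(2K)^{-r}D_{r+1}+C\sum_{j=1}^r(2K)^{1-j}(jK^jm+b)\le C(m+b).$$

Take $\hat u=w_1$ and apply the triangle inequality. ∎

## 5 Proofs of the main results

We use the standard two-point, Assouad and Fano bounds; see Tsybakov (2009, Chapter 2). For a function $g$, write $g(X)=(g(X_1),\dots,g(X_n))'$.

**Proof of Lemma 1:** For $g=u-v$ we have $2D(P_u\|P_v)=E\,g(X)'\Omega(X)^{-1}g(X)$. Under A5, $\Omega(X)^{-1}\le(1+\sigma_0^{-2})(I+\Omega(X))^{-1}$. By (4),

$$g(X)'(I+\Omega(X))^{-1}g(X)=\inf_z\Big\{\sum_i\big(g(X_i)-\langle a_i(X_i),z\rangle\big)^2+\|z\|^2\Big\}.$$

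The expectation of this infimum is at most the infimum of the expectations, which is $\|g\|_J^2$. This proves the upper bound.

For the lower bound, take the weights $\phi_i$ of Lemma 2 for the full sample and $f=Jg/\sigma^2$. Put $y=(\phi_i(X_i))_i$. Then

$$g(X)'\Omega(X)^{-1}g(X)\ge2y'g(X)-y'\Omega(X)y .$$

The right side has expectation at least $2\langle f,g\rangle-\sigma^2\langle f,J^{-1}f\rangle=\|g\|_J^2/\sigma^2$. ∎

**Proof of Theorem 1:** Suppose $\langle f,J^{-1}f\rangle\le\nu\|f\|^2$ for all $f\perp V$. Then $J^{-1/2}\Pi_V^\perp$ has squared operator norm at most $\nu$, and so does its adjoint. This means $\Pi_V^\perp\le\nu J$. Apply Proposition 1 with $F=\Pi_V^\perp/\nu$ and with a maximal $\epsilon$-packing of $\mathcal U$ as $\mathcal N$. We obtain

$$R_0(\mathcal U;V;n)\le C\{\epsilon^2+\nu M(\epsilon)\},\qquad0<\epsilon\le1. \tag{16}$$

By (6) and (7), we may take $\nu\asymp1/n$ when $V=V_n$. With $\epsilon=\epsilon_n$, (16) and (2) give both upper bounds.

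For the lower bounds, iterate the richness inequality. This gives a constant $\Lambda\ge1$ with $M_2(\Lambda\epsilon)\le M_2(\epsilon)/2$ for small $\epsilon$. It also gives $M(\epsilon)\ge c\epsilon^{-a}$ for some $a,c>0$, so that $\log n=o(n\epsilon_n^2)$.

Let $\epsilon=t\epsilon_n$, where $0<t\le1$ is a constant to be chosen. Cover an $\epsilon$-packing of the largest size by $e^{M_2(\Lambda\epsilon)}$ balls of radius $\Lambda\epsilon$. For large $n$, one ball contains at least

$$e^{M_2(\epsilon)/2}\ge e^{M_2(\epsilon_n)/2}\ge e^{c_1n\epsilon_n^2}$$

points of the packing, where $c_1>0$ does not depend on $t$.

Let $\dim V=o(n\epsilon_n^2)$. The projections of these points on $V$ are covered by $(1+8\Lambda)^{\dim V}$ balls of radius $\epsilon/4$. Their means are covered by at most $2\Lambda\sqrt n+1$ intervals of length $\epsilon/\sqrt n$. (Matching the means this finely is a device from Yang's proof.) For large $n$ we can thus retain $e^{c_1n\epsilon_n^2/2}$ points whose nonzero differences $g$ satisfy

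$$\|g\|\le2\Lambda\epsilon,\qquad\|\Pi_V^\perp g\|\ge\epsilon/2,\qquad\Big|\int g\,dP\Big|\le\epsilon/\sqrt n .$$

By A4, twice the divergence between two retained points is at most

$$E\,g(X)'\Omega_0^{-1}g(X)=\operatorname{Tr}(\Omega_0^{-1})\operatorname{Var}g(X_1)+\mathbf 1'\Omega_0^{-1}\mathbf 1\Big(\int g\,dP\Big)^2\le Ct^2n\epsilon_n^2 .$$

Here we used $\mathbf 1'\Omega_0^{-1}\mathbf 1\le n\operatorname{Tr}(\Omega_0^{-1})$. For small $t$, Fano's inequality gives $R_0(\mathcal U;V;n)\gtrsim\epsilon_n^2$.

This argument did not use (7). Taking $V=V_n$ completes part 1. Taking $V=\{0\}$ gives $R(\mathcal U;n)\gtrsim\epsilon_n^2$, which with (2) completes part 2. ∎

**Proof of Theorem 2:** For part 1, fix $\epsilon$ and let $m=\lfloor M(\epsilon)\rfloor$. Let $V$ be spanned by the $\varphi_k$ with $k\le m$ and $\mu_k>0$. Then (16) holds with $\nu=\mu_{m+1}+1/n$, and

$$\nu M(\epsilon)\le2m\nu\le2\sum_{k\le m}(\mu_k+1/n).$$

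By Lemma 2 for the full sample, each $\langle\varphi_k,u\rangle$ has an estimator with mean squared error at most $C_0(\mu_k+1/n)$. Hence $r_n(V)\le C_0\sum_{k\le m}(\mu_k+1/n)$. Now use (2) and take the infimum over $\epsilon$.

For part 2, note that $1/n\le\delta_n^2\le1+\operatorname{Tr}\Gamma+M(1)/n$ and $\operatorname{Tr}\Gamma\le E\|\bar Z\|^2\to0$. So $\epsilon=\delta_n/2$ is at most 1 for large $n$. With $m=\lfloor M(\epsilon)\rfloor$, definition (8) gives

$$\sum_{k\le m}(\mu_k+1/n)\ge3\epsilon^2 .$$

If $m/n\ge\epsilon^2$, then $\epsilon\lesssim\epsilon_n$ because $M$ is nonincreasing. In that case Theorem 1 shows that $\mathcal U_n=\mathcal U$ suffices.

Otherwise $\sum_{k\le m}\mu_k\ge\epsilon^2$. For a small constant $0<c\le1/2$, choose $0<\tau\le c$ with $\tau^2\sum_{k\le m}\mu_k=c^2\epsilon^2$. Omitting terms with $\mu_k=0$, put

$$g_\theta=\tau\sum_{k\le m}\theta_k\sqrt{\mu_k}\,\varphi_k,\qquad\theta_k=\pm1 .$$

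Let $u_\theta$ be $g_\theta$ clipped to $[-L,L]$, and let $\mathcal U_n=\mathcal U\cup\{u_\theta\}_\theta$. The added set has diameter at most $\epsilon$ and at most $2^m$ points. Its packing entropy is therefore at most $M$ at every scale. In particular, part 1 applies to $\mathcal U_n$ with a constant free of $n$.

We next show that clipping has a negligible effect. By (6), $\Gamma=(\bar AG)(\bar AG)^*$ for a contraction $G$. The singular value decomposition gives orthonormal $z_k$ with $\sqrt{\mu_k}\varphi_k=\bar AGz_k$. By Bessel's inequality, for almost every $x$,

$$\sum_k\mu_k\varphi_k(x)^2\le\operatorname{Var}\bar Z(x)\le C/\log n .$$

Let $\theta$ be uniform. Hoeffding's inequality gives $\Pr(|g_\theta(x)|>y)\le2e^{-y^2/(2v)}$ with $v=Cc^2/\log n$. For small $c$ and large $n$, integration yields

$$E\|g_\theta-u_\theta\|^2\le4ve^{-L^2/(2v)}\le n^{-2}.$$

Consider the two joint laws of $\theta$ and the data, under $g_\theta$ and under $u_\theta$. By Lemma 1, (5) and Pinsker's inequality, they are $O(n^{-1/2})$ apart in total variation.

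Changing one sign in $g_\theta$ gives a divergence of at most $C\tau^2\mu_k/(\mu_k+1/n)\le Cc^2$. For small $c$, every estimator of $\theta_k$ thus errs with probability at least $1/3$ under $g_\theta$. For large $n$ it errs with probability at least $1/4$ under $u_\theta$.

Apply this to the sign of $\langle\hat u,\varphi_k\rangle$, for any estimator $\hat u$. With data generated from $u_\theta$, we get $E\|\hat u-g_\theta\|^2\ge c^2\epsilon^2/4$. Therefore

$$E\|\hat u-u_\theta\|^2\ge c^2\epsilon^2/8-n^{-2}\gtrsim\delta_n^2 .\qquad∎$$

**Proof of Theorem 3:** All distances in this proof are $J$-distances. By convexity, a packing of a ball can be shrunk towards the center. Hence $H$ is nonincreasing.

For the upper bound, let $t=2t_n$, so that $H(t')\le t^2$ for all $t'\ge t$. Let $\mathcal N$ be a maximal $t$-packing of $\mathcal U$. Within $\mathcal U$, a ball of radius $2t'$ is covered by $e^{H(t')}$ balls of radius $t'$. A ball of radius $2t$ contains at most $e^{H(t)}$ points of $\mathcal N$. By induction, a ball of radius $2^kt$, $k\ge1$, contains at most $e^{kt^2}$ such points.

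For $x\ge1$ take $k=1+\lfloor\frac12\log_2x\rfloor\le1+\log x$. This verifies (10) with $F=J$ and $m=t^2$. Proposition 1 then bounds the risk by $Ct_n^2$.

The lower bound is trivial if $t_n\le4$. Otherwise let $t=t_n/2$, so that $H(t)>t^2>4$. Shrink a packing attaining $H(t)$ by a constant factor $c$. Its points are now $ct$ apart. By Lemma 1, their pairwise divergences are at most $t^2/4$ if $c$ is small. Fano's inequality gives a testing error of at least $1/2$, and hence a risk of at least $c^2t^2/8$. ∎

**Proof of Corollary 1:** Write $b=b_n$. The covariance kernel of $\bar Z$ is $\sigma_0^2/n+v_n\rho_S(b(x-y))$, where $v_n=n^{-2}\sum_{i,j}\rho_T(i-j)$. For $\gamma>0$,

$$v_n\lesssim\int_{-\pi}^{\pi}\min\{1,(n\lambda)^{-2}\}|\lambda|^{\gamma-1}d\lambda\lesssim n^{-\gamma},$$

and for $\gamma=0$ we have $v_n=1$.

Let $h_1,\dots,h_m$ be orthonormal in $L_2[0,1]^d$, and put $w=\sum_k|\hat h_k|^2$, where a hat now denotes the Fourier transform. Bessel's inequality gives $w\le1$, and Plancherel's theorem gives $\int w=(2\pi)^dm$. The sum over the $h_k$ of the quadratic forms of the kernel $\rho_S(b(x-y))$ equals

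$$\int b^{-d}f_S(\omega/b)w(\omega)\,d\omega\le Cb^{-\beta}\int|\omega|^{\beta-d}w(\omega)\,d\omega\le Cb^{-\beta}m^{\beta/d}.$$

The last step splits the integral at $|\omega|=m^{1/d}$. The left side is also at most $\rho_S(0)$. Since $\Gamma\le\bar A\bar A^*$,

$$\sum_{k\le m}\mu_k\le\sigma_0^2/n+Cn^{-\gamma}\min\{1,b^{-\beta}m^{\beta/d}\}.$$

In (8), take $\epsilon^2$ to be the larger of the two terms in the asserted rate. Theorem 2 gives the upper bound.

Theorem 1 gives the first term of the lower bound. For the second, let $g=\psi(k\,\cdot-j)$ with $1\le k\le b$. If $\gamma>0$, let the sequence $\chi$ equal 1 on $\{1,\dots,n\}$ and decrease linearly to zero over $n$ steps on each side. Parseval's identity gives $\int(1+n^2\lambda^2)|\hat\chi(\lambda)|^2d\lambda\lesssim n$. Hence $\int|\lambda|^{1-\gamma}|\hat\chi(\lambda)|^2d\lambda\lesssim n^\gamma$.

By the spectral representation of $\zeta$, there is $z\in\ell_2$ with $A_iz=\chi_ig=g$ for $1\le i\le n$ and

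$$\|z\|^2\lesssim\int|\lambda|^{1-\gamma}|\hat\chi(\lambda)|^2d\lambda\ \int\frac{|\hat g(\omega)|^2}{b^{-d}f_S(\omega/b)}\,d\omega\lesssim n^\gamma(b/k)^\beta .$$

The last step uses $|\hat g(\omega)|=k^{-d}|\hat\psi(\omega/k)|$, the bound $k\le b$, and the rapid decay of $\hat\psi$. For $\gamma=0$ the same bound holds with the integral over $\lambda$ omitted. By (3), $\|g\|_J^2\lesssim n^\gamma(b/k)^\beta$.

Lemma 1 and Assouad's lemma, applied to the functions (9) with a suitable common amplitude, now give

$$R(\mathcal U;n)\gtrsim\min\{k^{-2\alpha},\,n^{-\gamma}(k/b)^\beta\}.$$

Take $k=\lfloor\min\{b,(n^\gamma b^\beta)^{1/(2\alpha+\beta)}\}\rfloor$. ∎

**Proof of Corollary 2:** At frequency $k$, the map $A_i$ is $\sqrt{f_k}$ times a plane rotation through the angle $2\pi kc_ni/n$. The average of these rotations is $\varrho_k$ times a rotation, where

$$\varrho_k^2=n^{-2}\sum_{i,j}\cos\big(2\pi kc_n(i-j)/n\big).$$

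By (6), $\Gamma$ acts on the span of $\cos2\pi kx$ and $\sin2\pi kx$ as the scalar

$$\gamma_k=\frac{f_k\varrho_k^2}{1+nf_k(1-\varrho_k^2)} .$$

On the constants its eigenvalue is at most $1/n$.

If $kc_n\le1$, then $1-\varrho_k^2\asymp(kc_n)^2$. If $1\le kc_n\le n/2$, summing a geometric series gives $\varrho_k\le1/(2kc_n)$. Thus $\gamma_k\le C/(nk^2c_n^2)$ for $k\le n/2$. Also $\gamma_k\le f_k$ for all $k$, and $\sum_{k>n/2}f_k\lesssim1/n$. It follows that $\operatorname{Tr}\Gamma\lesssim\min\{1,(nc_n^2)^{-1}\}$, and Theorem 2 gives the upper bound.

For $g=\sqrt2\cos2\pi x$,

$$\|g\|_J^2=(\gamma_1+1/n)^{-1}\le f_1^{-1}+n(1-\varrho_1^2)\lesssim1+nc_n^2 .$$

Lemma 1 and the two-point bound along the given segment yield $R(\mathcal U;n)\gtrsim(1+nc_n^2)^{-1}$. Theorem 1 supplies the term $\epsilon_n^2$. ∎

### 5.1 Proofs of the technical lemmas

**Lemma 2:** *Assume A3, and let $S$ be nonempty and $f\in L_2(P)$. There are $\phi_i\in L_2(P)$, $i\in S$, depending linearly on $f$, with $\sum_{i\in S}\phi_i=f$ and the following properties. Put*

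$$T=\sum_{i\in S}\phi_i(X_i)Y_i,\qquad G=\Big\|\sum_{i\in S}\phi_i(X_i)a_i(X_i)\Big\|^2,\qquad s^2=G+3L^2\sum_{i\in S}\big(\phi_i(X_i)^2+\|\phi_i\|^2\big).$$

*Then*

$$EG\le\sigma^2\langle f,J_S^{-1}f\rangle,\qquad Es^2\le(\sigma^2+6L^2)\langle f,J_S^{-1}f\rangle .$$

*If $\|u\|_\infty\le L$, then $E(T-\langle f,u\rangle)^2\le Es^2$, and for all real $\lambda$,*

$$E\exp\{\lambda(T-\langle f,u\rangle)-\lambda^2s^2/2\}\le1 .$$

**Proof:** Let $\iota g=(g)_{i\in S}$ and $\mathbf Az=(A_iz)_{i\in S}$. By (4), $J_S=\iota^*(I+\mathbf A\mathbf A^*)^{-1}\iota$. Put $\phi=(I+\mathbf A\mathbf A^*)^{-1}\iota J_S^{-1}f$. Then $\sum_i\phi_i=\iota^*\phi=f$, and

$$\sum_i\|\phi_i\|^2+\Big\|\sum_iA_i^*\phi_i\Big\|^2=\langle\phi,(I+\mathbf A\mathbf A^*)\phi\rangle=\langle f,J_S^{-1}f\rangle .$$

The vectors $\phi_i(X_i)a_i(X_i)$ are independent with means $A_i^*\phi_i$. Hence

$$EG\le\Big\|\sum_iA_i^*\phi_i\Big\|^2+\sigma^2\sum_i\|\phi_i\|^2 .$$

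Since $\sigma\ge1$, the bounds on $EG$ and $Es^2$ follow.

Next write

$$T-\langle f,u\rangle=\sum_i\phi_i(X_i)\varepsilon_i+\sum_iU_i,\qquad U_i=\phi_i(X_i)u(X_i)-\langle\phi_i,u\rangle .$$

Given $X$, the first sum is $N(0,G)$. The $U_i$ are independent and centered, with $EU_i^2\le L^2\|\phi_i\|^2$. This proves the bound on the mean squared error.

For the last assertion we use a self-normalization of Bercu and Touati (2008). The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies

$$E\exp\{\lambda U_i-\lambda^2(U_i^2+EU_i^2)/2\}\le1 .$$

Moreover $U_i^2+EU_i^2\le3L^2(\phi_i(X_i)^2+\|\phi_i\|^2)$. Integrate the normal term conditionally on $X$, and then use the independence of the $X_i$. ∎

The last lemma rests on the following known theorem.

*Let $U_1,\dots,U_N$ be independent random nonnegative definite matrices, each taking finitely many values. If $\sum_iEU_i\le I$ and $E\operatorname{Tr}U_i\le\epsilon$ for all $i$, then $\sum_iU_i\le(1+\sqrt\epsilon)^2I$ with positive probability.*

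The rank one case is due to Marcus, Spielman and Srivastava (2015). The extension to arbitrary rank is due to Cohen (2016) and Brändén (2018); see also Xu, Xu and Zhu (2023).

We need one consequence. Suppose $Q_i\ge0$, $\sum_iQ_i\le I$ and $\operatorname{Tr}Q_i\le1/50$. Let $U_i$ equal $2Q_i\oplus0$ or $0\oplus2Q_i$ with equal probabilities. The theorem gives a partition of the indices into $S'$ and $S''$ with

$$\sum_{i\in S'}Q_i\le\tfrac34I,\qquad\sum_{i\in S''}Q_i\le\tfrac34I, \tag{17}$$

because $\frac12(1+\frac15)^2<\frac34$.

**Lemma 3:** *Assume A3 and let $K=40000\sigma^2$. Every index set $S$ with $|S|\ge2$ has a partition into nonempty sets $S'$ and $S''$ such that $J_S\le KJ_{S'}$ and $J_S\le KJ_{S''}$.*

**Proof:** Let $N=|S|$. If $N<100$, any partition into nonempty sets works, by (5). So let $N\ge100$. In this proof, $\bar A$ is the average of the $A_i$ over $S$ and $B_i=A_i-\bar A$. Then $\sum_{i\in S}B_i=0$ and $\|B_i\|_{HS}\le2\sigma$.

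The forms $\|g-A_iz\|^2$ can have infinite trace in $g$, so (17) does not apply to them directly. We use auxiliary forms instead. Put $\kappa=800\sigma^2$. For $z\in\ell_2$, $t\in\mathbb R$ and a Hilbert–Schmidt operator $W:\ell_2\to L_2(P)$, let

$$Q_i(z,t,W)=\|B_iz\|^2+\big(t-\langle B_i,W\rangle_{HS}\big)^2,\qquad Q_0=\kappa\big(\|z\|^2+\|W\|_{HS}^2\big).$$

Let $Q=Q_0+\sum_{i\in S}Q_i$. Since the $B_i$ sum to zero, $Q\ge Q_0+Nt^2$. On any finite-dimensional subspace, the trace of $Q_i$ in the inner product defined by $Q$ is therefore at most

$$\frac{2\|B_i\|_{HS}^2}{\kappa}+\frac1N\le\frac1{50}.$$

Apply (17) on an increasing sequence of finite-dimensional subspaces with dense union. Some partition occurs infinitely often, and by continuity it works on the whole space. Thus

$$Q\le4\Big(Q_0+\sum_{i\in S'}Q_i\Big), \tag{18}$$

and the same holds for $S''$. Taking $z=0$, $W=0$ and $t=1$ shows that both sets are nonempty.

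Fix $g$ and $z$, and put $f=g-\bar Az$, so that $g-A_iz=f-B_iz$. Let

$$q=\sum_{i\in S'}\|f-B_iz\|^2+\|z\|^2 .$$

Choose a unit vector $h\in L_2(P)$ with $\langle h,f\rangle=\|f\|$, and let $Wy=\langle z,y\rangle h$. Then $\|W\|_{HS}=\|z\|$ and $\|f\|-\langle B_i,W\rangle_{HS}=\langle h,f-B_iz\rangle$. Evaluating (18) at $(0,\|f\|,W)$ gives

$$N\|f\|^2\le4\kappa q .$$

Consequently $\sum_{i\in S'}\|B_iz\|^2\le2q+2N\|f\|^2\le10\kappa q$. Evaluating (18) at $(z,0,0)$ then gives $\sum_{i\in S}\|B_iz\|^2\le44\kappa q$. Altogether,

$$\sum_{i\in S}\|g-A_iz\|^2+\|z\|^2=N\|f\|^2+\sum_{i\in S}\|B_iz\|^2+\|z\|^2\le49\kappa q\le Kq .$$

Taking the infimum over $z$ yields $J_S\le KJ_{S'}$. The argument for $S''$ is the same. ∎
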